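# A Short Proof of Robustness for Discrimination-Preventing Pre-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data transformation that reduces discrimination is learned from a sample but applied to a population. Calmon, Wei, Natesan Ramamurthy and Varshney proved that, with $n$ samples and with probability $1-\beta$, its discrimination and utility guarantees degrade by $O(\sqrt{\log(n/\beta)/n})$. We give a short, self-contained proof of this result by comparing square roots of probabilities. One application of Markov's inequality and a union bound control every event under every transformation, and a one-line identity handles conditioning on a protected group. The proof keeps the original dependence on rare groups, holds for every sample size, and removes the $\log n$.

## 1 Introduction

A decision rule has *disparate impact* when its outcomes differ substantially across protected groups. Pre-processing addresses this by altering the data before a model is trained. Calmon et al. (2017) choose the alteration, a randomized mapping, by optimizing utility under constraints on discrimination and individual distortion. The optimization sees only the empirical distribution. Their main theoretical result, Proposition 3, shows that the guarantees nevertheless carry over to the true distribution.

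Any proof must deal with two issues. The mapping depends on the sample, so concentration for a fixed mapping is not enough. In addition, discrimination is measured by a ratio involving conditional probabilities, which is sensitive to rare groups. Calmon et al. bound a KL-divergence by the method of types and propagate it with the data processing inequality and the chain rule. They convert it to a ratio bound through a Taylor series with Eulerian polynomial coefficients, under a smallness condition on the divergence. Pinsker's inequality then gives the utility bound. We know of no other published proof of their proposition.

The closest later work is that of Wang et al. (2018) and Diaz et al. (2020) on the analogous question for privacy mechanisms. They obtain $O(1/\sqrt n)$ rates, uniformly over mechanisms, by combining Lipschitz estimates with a cited $\ell_1$ deviation inequality such as that of Weissman et al. (2003). Their approach can be adapted to the present setting. However, an $\ell_1$ bound on the joint distribution alone gives a worse dependence on rare groups than Calmon et al. obtain (Section 3.2).

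In this work, we compare $\sqrt{P(E)}$ with $\sqrt{Q(E)}$, where $P(E)$ and $Q(E)$ are the empirical and true probabilities of an event. This deals with both issues. The squared difference is convex, so all mappings are controlled by finitely many binomial variables, and the difference passes to conditional probabilities by an identity. The proof uses Markov's inequality, the bound $1+x\le e^x$, and concavity of the geometric mean. It needs no types, divergence inequalities, series expansions or cited concentration theorems.

The ingredients are classical, and our contribution is the short route from them to the robustness result. The square-root form of the binomial tail bound is due to Okamoto (1959), and we rederive it by the method of Chernoff (1952). The union bound over subsets of the alphabet is the usual device behind $\ell_1$ deviation bounds (Weissman et al., 2003). Our Lemma 1 is an elementary, finite-alphabet analogue of the relative deviation inequalities of Vapnik and Chervonenkis (see Panchenko, 2002; Portier, 2026). The closing triangle inequality for utility is the one used by Calmon et al.

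## 2 General Formulation

We follow the notation of Calmon et al. (2017). A record $(D,X,Y)$ consists of protected variables, other features and an outcome. It takes values in a finite set $\mathcal Z=\mathcal D\times\mathcal X\times\mathcal Y$ of size $m$. Let $q=q_{D,X,Y}$ be its true distribution and $p=p_{D,X,Y}$ the empirical distribution of $n$ i.i.d. draws from $q$.

A randomized mapping $p_{\hat X,\hat Y|D,X,Y}$ produces $(\hat X,\hat Y)\in\mathcal X\times\mathcal Y$. Symbols such as $p_{\hat Y|D}$ and $q_{\hat Y|D}$ denote the distributions obtained when the same mapping receives input from $p$ and from $q$, respectively. Logarithms are natural.

### 2.1 Discrimination Control

Given a target distribution $p_{Y_T}$ with positive entries, the mapping is required to satisfy
$$
J\big(p_{\hat Y|D}(y|d),p_{Y_T}(y)\big)\le\epsilon\quad\forall\, d\in\mathcal D,\ y\in\mathcal Y,
\qquad\text{where } J(a,t)\triangleq\Big|\frac at-1\Big|. \tag{1}
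$$

### 2.2 Distortion Control

The expected distortion is constrained separately for each input $(d,x,y)$. These constraints involve neither $p$ nor $q$, so they play no role below.

### 2.3 Utility Preservation

Utility loss is measured in $\ell_1$-distance, and the mapping is assumed to achieve
$$
\Delta\big(p_{X,Y},p_{\hat X,\hat Y}\big)\triangleq\sum_{x,y}\big|p_{X,Y}(x,y)-p_{\hat X,\hat Y}(x,y)\big|\le\mu. \tag{2}
$$

## 3 Theoretical Properties

### 3.1 Robustness

Proposition 3 of Calmon et al. (2017) assumes (1), (2) and $p_{Y,D}(y,d)>0$ for all $y,d$. It concludes that, with probability $1-\beta$,
$$
\begin{aligned}
J\big(q_{\hat Y|D}(y|d),p_{Y_T}(y)\big)&\le\epsilon+O\Big(\sqrt{\tfrac1n\log\tfrac n\beta}\Big),\\
\Delta\big(q_{X,Y},q_{\hat X,\hat Y}\big)&\le\mu+O\Big(\sqrt{\tfrac1n\log\tfrac n\beta}\Big).
\end{aligned} \tag{3}
$$
The alphabet and the target are given, and $p_{Y,D}$ is bounded away from zero. Their proof also treats
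$$
c_m\triangleq\min_{d,y}p_{D,\hat Y}(d,y)
$$
as a positive constant. We prove the following explicit version in the Appendix.

**Proposition 1.** *Let $n\ge1$, $\beta\in(0,1)$ and*
$$
\eta\triangleq\sqrt{\frac1n\log\frac{2^{m+1}}{\beta}}.
$$
*With probability at least $1-\beta$, the following hold simultaneously for all mappings, all positive targets, all $y$, and all $d$ with $p_D(d)>0$:*
$$
\Big|J\big(q_{\hat Y|D}(y|d),p_{Y_T}(y)\big)-J\big(p_{\hat Y|D}(y|d),p_{Y_T}(y)\big)\Big|\le\frac{4\eta}{p_{Y_T}(y)\sqrt{p_D(d)}}, \tag{4}
$$
$$
\Big|\Delta\big(q_{X,Y},q_{\hat X,\hat Y}\big)-\Delta\big(p_{X,Y},p_{\hat X,\hat Y}\big)\Big|\le8\eta. \tag{5}
$$
*If (1) holds and $c_m>0$, the right-hand side of (4) may be replaced by*
$$
(1+\epsilon)\big[(1+g)^2-1\big],\qquad\text{where } g\triangleq 2\eta/\sqrt{c_m}. \tag{6}
$$

Since Proposition 1 covers all mappings at once, it covers the one computed from the sample. We have $p_D(d)\ge p_{Y,D}(y,d)$, and $\eta^2\le\frac{m+1}{n}\log\frac n\beta$ for $n\ge2$. Hence (4) and (5), together with (1) and (2), give (3). For fixed $\beta$ the rate is in fact $O(1/\sqrt n)$. No lower bound on the individual cell probabilities $p(d,x,y)$ or $q(d,x,y)$ is needed.

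### 3.2 A Note on the Constants

Bound (6) recovers the dependence on $m$, $\beta$ and $c_m$ that is hidden in (3). Let
$$
\tau\triangleq\frac1n\log\left(\frac1\beta\Big(\frac{e(n+m)}m\Big)^m\right).
$$
The explicit bounds under $q$ compare as follows.

| | Calmon et al. (2017), Appendix | Proposition 1 |
|---|---|---|
| Bound on $1+J$ | $(1+\epsilon)\exp\big(\sqrt{3\tau/c_m}\big)$, for small enough $\tau$ | $(1+\epsilon)\exp\big(4\eta/\sqrt{c_m}\big)$, for all $n$ |
| Bound on $\Delta$ | $\mu+4\sqrt{2\tau}$ | $\mu+8\eta$ |

We always have $\eta^2\le\tau$, because $e^m(1+n/m)^m\ge e^m(1+n)\ge2^{m+1}$. Our numerical prefactors, which we have not optimized, are larger by $4/\sqrt3$ and $\sqrt2$. On the other hand, $\eta^2/\tau\to0$ as $n\to\infty$ with $m$ and $\beta$ fixed.

The factor $1/\sqrt{c_m}$ cannot be obtained from an $\ell_1$ bound on $p-q$ alone. Under the identity mapping, moving mass $\delta$ from $(d,x,0)$ to $(d,x,1)$ is an $\ell_1$ change of $2\delta$, and it multiplies $p_{\hat Y|D}(1|d)$ by $1+\delta/p_{D,\hat Y}(d,1)$. In the worst case this gives a factor $1/c_m$. This is the reason for working with square roots.

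## 4 Applications to Other Constraints

Calmon et al. propose two further forms of discrimination control that their Proposition 3 does not address. Both are covered by inequality (10) in the Appendix, on the same event of probability $1-\beta$.

**Pairwise control.** If $g<1$, then (10) places $q_{\hat Y|D}(y|d)/p_{\hat Y|D}(y|d)$ between $(1-g)^2$ and $(1+g)^2$. The ratio of the outcome rates of any two groups therefore changes by a factor of at most $\big(\frac{1+g}{1-g}\big)^2$ in either direction.

**Conditional control.** Let $B$ be a subset of the features $X$. The derivation of (10) is unchanged if we condition on $\{D=d,B=v\}$. Thus (4) holds for $p_{\hat Y|D,B}$ and $q_{\hat Y|D,B}$, with $p_{D,B}(d,v)$ in place of $p_D(d)$ and $p_{Y_T|B}(y|v)$ as the target.

## 5 Conclusions

The robustness of optimized pre-processing follows from one fact: with high probability, the square roots of the empirical and true probabilities of all events are within $\eta$ of each other. Applying this fact to two nested events controls discrimination, and applying it to the events that attain the $\ell_1$-distance controls utility.

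## Appendix A: Proof of Proposition 1

For $w\in[0,1]^{\mathcal Z}$, write $p(w)=\sum_zp(z)w(z)$ and $q(w)=\sum_zq(z)w(z)$. The only probabilistic step is the next lemma.

**Lemma 1.** *With probability at least $1-\beta$,*
$$
\big|\sqrt{p(w)}-\sqrt{q(w)}\big|\le\eta\qquad\forall\,w\in[0,1]^{\mathcal Z}. \tag{7}
$$

*Proof.* The square of the left-hand side is $p(w)+q(w)-2\sqrt{p(w)q(w)}$. This is convex in $w$, since the geometric mean is concave. It therefore suffices to check (7) at the $2^m$ vertices of the cube.

Fix a vertex $w$, and put $a=p(w)$ and $b=q(w)$. Then $na$ is binomial with parameters $n$ and $b$. We may assume $b>0$, since otherwise $a=0$ almost surely. For any $s>0$, Markov's inequality, followed by $1+x\le e^x$ in each factor, gives
$$
\Pr\big(s^{na}\ge s^{nbs^2}\big)\le\big(1+b(s-1)\big)^n\Big(\frac1s\Big)^{nbs^2}\le e^{nb(s-1)+nbs^2(1/s-1)}=e^{-nb(s-1)^2}. \tag{8}
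$$
With $s=1+\eta/\sqrt b$, this reads $\Pr(\sqrt a\ge\sqrt b+\eta)\le e^{-n\eta^2}$. The event $\sqrt a<\sqrt b-\eta$ is empty unless $\sqrt b>\eta$, and in that case $s=1-\eta/\sqrt b\in(0,1)$ bounds its probability by $e^{-n\eta^2}$ as well. Summing over both tails and all vertices, (7) fails with probability at most $2^{m+1}e^{-n\eta^2}=\beta$. $\square$

*Proof of Proposition 1.* Fix a sample satisfying (7), and fix any mapping. Let $P$ and $Q$ be the laws of $(D,X,Y,\hat X,\hat Y)$ when the input is drawn from $p$ and from $q$. Given an event $E$, let $w(z)$ be the probability that $E$ occurs when the mapping receives input $z$. Then $P(E)=p(w)$ and $Q(E)=q(w)$, so
$$
\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le\eta\qquad\text{for every event }E. \tag{9}
$$

*Discrimination.* Take $F=\{D=d\}$ and $E=F\cap\{\hat Y=y\}$. A group that appears in the sample almost surely has $Q(F)>0$. Put
$$
a=\frac{P(E)}{P(F)}=p_{\hat Y|D}(y|d),\qquad b=\frac{Q(E)}{Q(F)}=q_{\hat Y|D}(y|d),\qquad t=p_{Y_T}(y).
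$$
Then
$$
\sqrt{P(F)}\,\big(\sqrt a-\sqrt b\big)=\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)+\sqrt b\,\big(\sqrt{Q(F)}-\sqrt{P(F)}\big),
$$
so (9) and $b\le1$ give
$$
\big|\sqrt a-\sqrt b\big|\le\frac{2\eta}{\sqrt{p_D(d)}}. \tag{10}
$$
Bound (4) follows, because
$$
|J(b,t)-J(a,t)|\le\frac{|a-b|}{t}=\frac{\big|\sqrt a-\sqrt b\big|\,\big(\sqrt a+\sqrt b\big)}{t} \tag{11}
$$
and $\sqrt a+\sqrt b\le2$.

For (6), note that $a\,p_D(d)\ge c_m$, so (10) gives $|\sqrt a-\sqrt b|\le g\sqrt a$. The right-hand side of (11) is then at most $g(2+g)\,a/t$, and $a/t\le1+\epsilon$ by (1).

*Utility.* Multiplying (9) by $\sqrt{P(E)}+\sqrt{Q(E)}\le2$ gives $|P(E)-Q(E)|\le2\eta$ for every $E$. The $\ell_1$-distance between two distributions is twice their largest difference on an event. Hence $\Delta(p_{X,Y},q_{X,Y})\le4\eta$ and $\Delta(p_{\hat X,\hat Y},q_{\hat X,\hat Y})\le4\eta$, and the triangle inequality gives (5). $\square$
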